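# A sharp threshold for testing cluster structure of graphs with a large degree bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of distinguishing $(k,\phi)$-clusterable graphs of maximum degree $d$ from graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable. Silwal and Tidor solved this problem for $k=2$ and $\phi^*\le\mu\phi^2\epsilon^2$ with $n^{1/2+O(\mu)}$ queries, and we ask how far the relation between $\phi^*$ and $\epsilon$ can be improved. Fix $k\ge1$ and $\phi\le 1/3$, let $\phi^*$ be a constant that is at most a small multiple of $\phi$, and let $d$ be large in terms of $\phi$. We show that there is a sharp threshold at $\epsilon=2\phi^*$. The query complexity is constant for fixed $\epsilon$ above the threshold, is $n^{1/2+\Omega(1)}$ for fixed $\epsilon$ below it, and is $n^{1/3}$, up to logarithmic factors, exactly at it. We prove lower bounds throughout the transition, whose critical window has width about $n^{-1/3}$, and we give a tester showing that they are nearly tight.

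## 1 Introduction

We work in the bounded degree model of Goldreich and Ron [9]. An algorithm is given oracle access to a simple graph $G$ on $n$ vertices with maximum degree at most $d$, and one query reveals the $i$th neighbor of a chosen vertex. The graph is $\epsilon$-far from a property if more than $\epsilon dn$ edge insertions and deletions are needed to reach a graph of maximum degree at most $d$ that has the property. Otherwise it is $\epsilon$-close.

A graph is $(k,\phi)$-clusterable if it can be split into at most $k$ induced subgraphs of conductance at least $\phi$. A tester must accept these graphs and reject graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, in each case with probability at least $2/3$.

The case $k=1$ is expansion testing. The collision tester of Goldreich and Ron [10] was analyzed by Czumaj and Sohler [6], Kale and Seshadhri [11], and Nachmias and Shapira [13]. For general $k$, Czumaj, Peng, and Sohler [5] gave a tester with $\tilde O(\sqrt n)$ queries for $\phi^*=O(\phi^2\epsilon^4/\log n)$, assuming that few edges leave each cluster. Silwal and Tidor [15] reached $\phi^*=\mu\phi^2\epsilon^2$ for $k=2$ with $n^{1/2+O(\mu)}$ queries, and Chiplunkar et al. [4] did so for every fixed $k$.

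As for lower bounds, Goldreich and Ron [9] proved $\Omega(\sqrt n)$. Chiplunkar et al. [4] showed that detecting a cut of conductance $\psi$ takes $n^{1/2+\Omega(\psi)}$ queries, and Peng and Shen [14] and Melissaris [12] recently extended this to related problems. However, the hard instances are $\epsilon$-far only when $\epsilon$ is at most a multiple of $\phi^*$, a restriction that can be seen in [7, 12]. The theorems of [5, 15] concern the opposite range, where $\epsilon$ is much larger than $\phi^*$. To our knowledge, the passage between these ranges has not been determined before.

Our main result determines it when $\phi\le1/3$, $\phi^*\le\phi/C_0$ and $d\ge C_0\phi^{-7}$, where $C_0$ is an absolute constant. Write $\epsilon=2\phi^*+\Delta$, where $|\Delta|$ is at most a small constant and may depend on $n$.

| Range | Lower bound | Upper bound |
|---|---|---|
| $\Delta\ge n^{-1/3}$ | $\Omega(1/\Delta)$ | $\Delta^{-1}\operatorname{polylog}(1/\Delta)$ |
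| $\lvert\Delta\rvert\le n^{-1/3}$ | $\Omega(n^{1/3})$ | $n^{1/3}\operatorname{polylog}n$ |
| $\Delta\le-n^{-1/3}$ | $\Omega\big((\lvert\Delta\rvert n)^{1/2+\Omega(\lvert\Delta\rvert)}\big)$ | $(\lvert\Delta\rvert n)^{1/2+O(\lvert\Delta\rvert)}\operatorname{polylog}n$ |

Thus, for such $\phi$ and $d$, the condition $\phi^*\le\mu\phi^2\epsilon^2$ of [15] can be replaced by $\phi^*\le\phi/C_0$ and $\phi^*<\epsilon/2$, and the number of queries can at the same time be made independent of $n$. The constant $1/2$ cannot be improved, even with $n^{1/2+o(1)}$ queries.

The lower bounds need only $\phi^*\le\phi\le1/3$ and $d\ge C_0$. We do not determine the threshold for small $d$, or when $\phi^*$ is close to $\phi$.

The exponent $1/3$ has a short explanation. Turning a $d$-regular graph with many components into a $\phi^*$-expander takes about $\phi^*dn$ insertions and equally many deletions. If the components have size $N$, this cost drops by order $N$. If $h$ of the components are cliques, it rises by order $h$. A tester needs $\sqrt N$ queries to notice the large components and $n/h$ queries to find a clique. At the threshold $h$ and $N$ are comparable, and the two costs balance at $N=n^{2/3}$. Most of our work goes into showing that no other graph is substantially harder.

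We build on several earlier ideas. Our hard graphs combine small components, as in [9], with the noisy lifts of [4]. Lifts with many hidden classes were used in [14]. We need the number of classes to grow polynomially with $n$, so we give a direct proof of indistinguishability. Our tester counts collisions of random walks as in [10]. Its analysis uses random edge switches, a standard way of producing expanders (see [2]), thinned in the manner of contention resolution [3]. It ends by removing and reattaching a small set of vertices, in the spirit of [6, 14]. The new points are the precise distance estimates in Lemma 3.2 and Proposition 3.6.

Section 2 describes the hard graphs and our algorithm, **Spread-Test**. We prove the lower bounds in Section 3.1 and the upper bounds in Sections 3.2 and 3.3.

### 1.1 Definitions

For $S\subseteq V$, let $e_G(S)$, or simply $e(S)$, be the number of edges leaving $S$.

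**Definition 1.1 (Graph clusterability).** A graph is a *$\phi$-expander* if $e(S)\ge\phi d|S|$ for every set $S$ containing at most half of its vertices. It is *$(k,\phi)$-clusterable* if its vertices can be partitioned into at most $k$ sets that induce $\phi$-expanders.

The lazy random walk matrix $\mathbf M$ moves along each incident edge with probability $1/(2d)$ and otherwise stays in place. It is symmetric, its eigenvalues lie in $[0,1]$, and
$$\langle \mathbf f,(\mathbf I-\mathbf M)\mathbf f\rangle=\frac1{2d}\sum_{xy\in E}(\mathbf f(x)-\mathbf f(y))^2. \tag{1}$$
We write $\mathbf p_x^t=\mathbf M^t\mathbf 1_x$. Its $l_2$ norm $\|\mathbf p_x^t\|$ is nonincreasing in $t$.

The parameters $k,d,\phi,\phi^*$ are fixed and $n$ is sufficiently large. Constants may depend on these four parameters unless they are called absolute.

### 1.2 Preliminary Results

A *base graph* is a union of $d$ perfect matchings on $[N]$. In a *random* base graph the matchings are independent and uniform. Call a base graph *good* if it is simple and every adjacency eigenvalue except the largest has absolute value at most $3\sqrt d$.

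Given shifts $s(u,v)=-s(v,u)\in\mathbb Z_m$ on the edges, the *lift* has vertex set $[N]\times\mathbb Z_m$. The $i$th neighbor of $(u,a)$ is $(v,a+s(u,v))$, where $v$ is the partner of $u$ in the $i$th matching.

**Proposition 1.2.** Fix $d\ge3$ and let the even number $N$ tend to infinity.

1. A random base graph is good with probability bounded away from zero.
2. For a good base graph and $m\le N$, the lift with independent uniform shifts has second eigenvalue at most an absolute constant times $\sqrt d$, with probability $1-o(1)$.

The first part combines Friedman's theorem [8] with the standard fact that this model is simple with probability bounded away from zero (see [17]). The second part follows from Theorem 2 in the arXiv version of [1].

The next result is obtained from [4] by adding loops so that all degrees equal $d$. We use it only for part of the third upper bound.

**Theorem 1.3 (Theorem 1 in [4]).** Fix $\beta>0$ and let $\psi\le\phi^2/480$. There is an algorithm with $n^{1/2+O(\psi)}\operatorname{polylog}n$ queries that accepts $(k,\phi)$-clusterable graphs and rejects graphs having $k+1$ disjoint sets $S$ with $|S|\ge\beta n$ and $e(S)\le\psi d|S|$. After repetition, it errs with probability at most $0.1$.

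**Proposition 1.4 (Sudakov's inequality, see [16]).** Let $\mathcal V\subset\mathbb R^n$ be a finite set with pairwise distances at least $\rho$, and let $\mathbf g$ be a standard Gaussian vector. Then $\rho\sqrt{\ln|\mathcal V|}=O(\mathbb E\max_{\mathbf v\in\mathcal V}\langle\mathbf g,\mathbf v\rangle)$.

Finally, we need a way to add a set $X$ of new vertices to a graph $H$. Take a matching of $H$ with $\lfloor d/2\rfloor|X|$ edges, and assign $\lfloor d/2\rfloor$ of them to each $x\in X$. Replace each edge $uv$ assigned to $x$ by $ux$ and $xv$. We call this *inserting* $X$. It respects the degree bound.

**Lemma 1.5.** Let $H'$ be obtained by inserting $X$ into $H$. For every vertex set $S$, with $T=S\setminus X$,
$$e_{H'}(S)\ge e_H(T)+\max\{0,\ (d-1)|S\cap X|-2|T|\}.$$

*Proof.* If a replaced edge leaves $T$, then one of its two replacements leaves $S$. Hence $e_{H'}(S)\ge e_H(T)$. Also, at most $|T|$ edges leaving $T$ are replaced. There are at least $(d-1)|S\cap X|$ edges at $S\cap X$, and at most $|T|$ of them have their other end in $S$. ∎

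## 2 Construction and Algorithm

We first describe the hard graphs. They depend on integers $m\ge2$ and $h\ge0$ and a noise rate $\eta\in[0,1/2]$. Put
$$N=2\left\lfloor\frac{n-(d+1)h}{2m}\right\rfloor,$$
and let $X$ be a set of $n-mN$ extra vertices, so that $(d+1)h\le|X|<(d+1)h+2m$. Choose a random base graph on $[N]$ conditioned on being good.

- **The graph $G_{\rm yes}$.** Take the lift with independent uniform shifts. Insert $X$ using a uniformly random set of $\lfloor d/2\rfloor|X|$ edges lying above the first matching.
- **The graph $G_{\rm no}$.** Choose a uniform map $\sigma:[N]\to\mathbb Z_m$, and declare each base edge *open* independently with probability $1-\eta$. Give an open edge $uv$ the shift $\sigma(v)-\sigma(u)$, and give the other edges independent uniform shifts. Take the lift, and place as many disjoint copies of $K_{d+1}$ as possible on $X$.

In both graphs the vertices receive uniformly random names. We call the two distributions of shifts *uniform* and *planted*. The sets $\{(v,\sigma(v)+a):v\in[N]\}$, for $a\in\mathbb Z_m$, are the *layers* of $G_{\rm no}$. Edges above an open edge stay inside layers.

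We next describe the algorithm. Its parameter is $q=2^J$, where $J\ge2$ and $q^2\le n/(10^8k)$. Set
$$w=n/q,\qquad t_j=\lceil30j/\phi^2\rceil,\qquad R=\lceil5\phi^{-1}\ln J\rceil.$$

**Definition 2.1.** A vertex $x$ is *trapped* if some set $B$ of vertices within distance $R$ of $x$ has $e(B)<\phi d|B|$. A graph is *$q$-spread* if at most $w$ vertices are trapped and, for each $1\le j\le J$, at most $2^{j-1}w$ vertices $x$ have $\|\mathbf p_x^{t_j}\|>2^{-j}$.

> **Algorithm 1: Spread-Test$(G,q)$**
>
> 1. Sample $10q$ vertices. Explore their neighborhoods, and reject if one of them is trapped.
> 2. For $j=1,\dots,J$, sample $10q/2^j$ vertices. For each sampled vertex $x$:
>    - Perform $100J$ trials, each consisting of $100\cdot2^j$ lazy walks of length $t_j$ from $x$.
>    - Reject if more than half of the trials contain two walks with the same endpoint.
> 3. Accept.

Let $Q$ be the least worst-case number of queries of a tester with parameters $n,d,k,\phi,\phi^*,\epsilon$. Testers may be adaptive and may have two-sided error.

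**Theorem 2.2 (Main Theorem).** There is an absolute constant $C_0$ with the following property. Fix
$$k\ge1,\qquad0<\phi\le\tfrac13,\qquad0<\phi^*\le\phi/C_0,\qquad d\ge C_0\phi^{-7}.$$
There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $\epsilon=2\phi^*+\Delta$ with $|\Delta|\le c$:

1. If $\Delta\ge n^{-1/3}$, then $c\Delta^{-1}\le Q\le\Delta^{-1}\log^C(1/\Delta)$.
2. If $|\Delta|\le n^{-1/3}$, then $cn^{1/3}\le Q\le n^{1/3}\log^Cn$.
3. If $\Delta\le-n^{-1/3}$, then $c(|\Delta|n)^{1/2+c|\Delta|}\le Q\le(|\Delta|n)^{1/2+C|\Delta|}\log^Cn$.

The lower bounds hold under the weaker assumptions $0<\phi^*\le\phi\le1/3$ and $d\ge C_0$.

Since $Q$ is nonincreasing in $\epsilon$, it follows that $Q=O(1)$ for every fixed $\epsilon>2\phi^*$, and that $Q\ge n^{1/2+\Omega(1)}$ for every fixed $\epsilon<2\phi^*$.

## 3 Proof of Main Theorem

Throughout this section, $\delta=\max\{|\Delta|,n^{-1/3}\}$.

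### 3.1 Lower bound: hiding graphs $\epsilon$-far from $(k,\phi^*)$-clusterable

The argument has three steps.

- Lemmas 3.1 and 3.2 bound the cost of repairing a graph made of blocks. It is essential that the error is linear in the block size $N$. Placing the blocks on independent random sides of a cut would give an error of order $\sqrt{nN}$, which is too large.
- Lemma 3.3 shows that the planted shifts are hard to detect, uniformly in $m$.
- Lemma 3.4 chooses the parameters.

**Lemma 3.1.** Suppose that a $\phi^*$-expander on $s$ vertices is partitioned into blocks of size at most $W$. Then at least $\phi^*d(s-6W)$ edges join different blocks.

*Proof.* We may assume that $s>6W$. Arrange the blocks in a random order around a circle of length $s$, giving each block an arc as long as its size. Choose a uniform half circle, and let $S$ be the union of the blocks whose midpoints lie in it. Both $S$ and its complement have at least $s/2-W$ vertices, so $e(S)\ge\phi^*d(s/2-W)$.

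Fix two blocks. Generate the order by putting the first at the start and sorting all other blocks by independent uniform numbers in $[0,1]$. Given that the second block receives the number $u$, the two arcs between the midpoints have expected lengths at most $W+us$ and $W+(1-u)s$. Averaging the smaller of these over $u$, the shorter arc has expected length at most $W+s/4$.

A half circle separates two points with probability $2/s$ times the length of the shorter arc. So the two blocks are separated with probability at most $1/2+2W/s$. If $a$ edges join different blocks, then $a(1/2+2W/s)\ge\phi^*d(s/2-W)$. This gives
$$a\ge\phi^*ds\,\frac{s-2W}{s+4W}\ge\phi^*d(s-6W).\qquad∎$$

**Lemma 3.2.** Suppose that all but at most $d$ vertices of $G$ have degree $d$. Let $V$ be partitioned into blocks of size at most $N$, at least $h$ of which have size at most $d+1$. Suppose that at most $\nu$ edges join different blocks. Then making $G$ $(k,\phi^*)$-clusterable requires at least
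$$2\phi^*dn+h-2\nu-25kd^3N$$
insertions and deletions.

*Proof.* Let $G'$ be the resulting graph and let $U$ be one of its clusters. The nonempty intersections of $U$ with the blocks are its *pieces*. A piece is *small* if it has at most $d+1$ vertices. Let $h_U$ be the number of small pieces, and put $W=2d^2N$. We claim that $G'[U]$ has at least
$$(h_U-1)/2+\phi^*d(|U|-6W) \tag{2}$$
edges between different pieces. If there is only one piece, then (2) is negative.

Otherwise, since $G'[U]$ is connected, there is a minimal set $\mathcal E$ of edges between pieces that touches every small piece. We have $|\mathcal E|\ge h_U/2$. By minimality, each edge of $\mathcal E$ touches a small piece that no other edge of $\mathcal E$ touches. Hence $\mathcal E$ joins pieces into stars whose leaves are small.

A center has at most $dN$ leaves, so each star contains at most $N+dN(d+1)\le W$ vertices. Merge each star into one block and apply Lemma 3.1. The edges that it counts lie outside $\mathcal E$, which proves the claim.

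Now sum (2) over the clusters. The number of inserted edges is at least $(h-k)/2+\phi^*d(n-6kW)-\nu$. The graph $G$ has at least $(dn-d^2)/2$ edges and $G'$ has at most $dn/2$. So the number of deletions is at least the number of insertions minus $d^2/2$. Adding the two bounds proves the lemma. ∎

A *base query* $(x,i)$ returns the partner of $x$ in the $i$th matching, together with the shift of that edge.

**Lemma 3.3.** Let $\theta=\eta/(2\ln d)$. There is a constant $c_1>0$, depending only on $d$, such that an algorithm making at most $r=c_1N^{1/2+\theta/8}$ base queries distinguishes uniform from planted shifts with advantage at most $1/10$.

*Proof.* We may assume that the algorithm is deterministic and never queries a known edge. Declare edges open in the uniform model as well, independently of everything else.

Fix the base graph and the open edges. The differences $\sigma(v)-\sigma(u)$ along a forest are independent and uniform. So a transcript whose open edges form a forest has the same probability in both models. The advantage is therefore at most the probability, in the uniform model, that the algorithm reveals an open cycle. We bound this probability without conditioning on the base graph being good. By Proposition 1.2, the conditioning costs only a constant factor.

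Each answer is uniform among at least $N/2$ vertices. Call a revealed edge a *collision* if the answer is an end of an earlier edge. A query gives a collision with probability at most $4r/N$. The other revealed edges form a forest on at most $2r$ vertices.

Consider a query at $x$. Let $Z$ consist of $x$ and the ends of the earlier collisions, so that $\mathbb E|Z|\le1+8r^2/N$. If this query closes an open cycle, then its answer is joined to some $z\in Z$ by an open path in the forest.

Openness is independent of the transcript. Put $\ell=\lfloor\frac12\log_dr\rfloor$. At most $\sqrt r$ vertices are at distance less than $\ell$ from $z$. Given the transcript, the expected number of vertices joined to $z$ by an open forest path is thus at most
$$\sqrt r+2r(1-\eta)^\ell\le5r^{1-\theta}.$$
Summing over the queries, an open cycle appears with probability at most
$$r\left(1+\frac{8r^2}N\right)\frac{10r^{1-\theta}}N\le90c_1.$$
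A small enough $c_1$ completes the proof. ∎

**Lemma 3.4.** The lower bounds in Theorem 2.2 hold.

*Proof.* Take $m=\lceil50kd^3/\delta\rceil$ and
$$(h,\eta)=\begin{cases}(\lceil2\delta dn\rceil,\ 0)&\text{in cases 1 and 2},\\(0,\ \delta/200)&\text{in case 3}.\end{cases}$$
If $c$ is small, then $|X|\le n/(100d)$, $N=\Theta(\delta n)$ and $m\le N$.

With probability at least $0.99$, the uniform lift $H$ has second eigenvalue at most $d/10$. In that event every set $T$ with $|T|\le n/2$ has
$$e_H(T)\ge0.9d|T|\left(1-\frac{|T|}{mN}\right)\ge0.44d|T|.$$
By Lemma 1.5, every set with $|S|\le n/2$ has $e_{G_{\rm yes}}(S)\ge(0.44d-2)|S|\ge d|S|/3$. So $G_{\rm yes}$ is $(k,\phi)$-clusterable.

Partition $G_{\rm no}$ into its layers, its cliques and its isolated vertices. By Markov's inequality, with probability at least $0.99$ there are at most $50\eta dn$ edges between these blocks. Lemma 3.2 then shows that a repair takes at least
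$$2\phi^*dn+h-100\eta dn-\delta n/2$$
edits. This exceeds $\epsilon dn$ for both choices of parameters. Hence a tester distinguishes $G_{\rm yes}$ from $G_{\rm no}$ with advantage more than $0.31$.

Compare a run on either graph with the run on its lift together with the isolated vertices $X$. The runs agree until the tester queries a vertex of $X$ or an end of an edge used for insertion. The names and these edges are random, so for $Q\le n/4$ this happens with probability at most $4dQ|X|/n$. A run on the lift can be simulated with $Q$ base queries. By Lemma 3.3,
$$Q\ge\min\left\{c_1N^{1/2+\theta/8},\ \frac n{40d(|X|+1)}\right\}.$$

In cases 1 and 2 we have $|X|=O(\delta n)$. Therefore $Q=\Omega(\min\{\sqrt{\delta n},1/\delta\})=\Omega(1/\delta)$. In case 3 we have $|X|=O(n^{1/3})$, so the first term is the minimum, and it is $\Omega((\delta n)^{1/2+\Omega(\delta)})$. ∎

### 3.2 Completeness: accepting $(k,\phi)$-clusterable graphs

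From now on we use all the assumptions of Theorem 2.2.

**Lemma 3.5.** **Spread-Test** makes $qJ^{O(1)}$ queries. It accepts every $(k,\phi)$-clusterable graph, and rejects every graph that is not $q$-spread, each with probability at least $0.9$.

*Proof.* Step 1 makes $O(qd^{R})=qJ^{O(1)}$ queries, and step 2 makes $O(qJ^3)$.

Consider a trial with $r=100\cdot2^j$ samples from $\mathbf p=\mathbf p_x^{t_j}$, and put $s=r\|\mathbf p\|$. The number of colliding pairs has mean between $s^2/4$ and $s^2/2$, and its variance is at most its mean plus $s^3$. If $\|\mathbf p\|\le2^{-j}/200$, a collision has probability at most $1/8$. If $\|\mathbf p\|>2^{-j}$, Chebyshev's inequality gives a collision with probability at least $1-4/s^2-16/s>0.83$. In either case the majority of the trials errs with probability at most $e^{-20J}$.

If $G$ is not $q$-spread, the corresponding sample contains a violating vertex with probability at least $1-e^{-5}$. This proves the claim about rejection.

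Now let $G$ be $(k,\phi)$-clusterable, and put $L=d^{R+1}$. A set $B$ with $|B|\le L$ and $e(B)<\phi d|B|$ must meet a cluster with fewer than $2L$ vertices. So at most $2kL^2$ vertices are trapped. Since $L\le\operatorname{polylog}n$, step 1 rejects with probability $o(1)$.

Deleting the edges between clusters decreases the form (1). Cheeger's inequality in each cluster then shows that the $(k+1)$st largest eigenvalue of $\mathbf M$ is at most $1-\phi^2/4$. If $\mathbf v_1,\dots,\mathbf v_k$ are the top orthonormal eigenvectors, we get
$$\|\mathbf p_x^{t_j}\|^2\le\sum_{i\le k}\mathbf v_i(x)^2+e^{-15j}.$$
The first term sums to $k$ over all $x$. Hence at most $8\cdot10^4k4^j$ vertices have $\|\mathbf p_x^{t_j}\|>2^{-j}/200$. The probability that step 2 samples such a vertex at the corresponding level is at most $1.6\cdot10^6kq^2/n\le0.016$. The majority votes add at most $10qe^{-20J}$ to the rejection probability. ∎

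### 3.3 Soundness: rejecting graphs $\epsilon$-far from $(k,\phi^*)$-clusterable

We must show that $q$-spread graphs can be repaired cheaply. In the next statement, the function $A$ describes pairs of vertices that are already well connected, so that fewer new edges are needed between them.

**Proposition 3.6.** There are constants $0<c_2\le1\le C_2$ with the following property. Let $G$ be $q$-spread. Let $A:V\times V\to[0,1]$ be symmetric, have average value $\alpha$, and vanish at isolated vertices. Suppose that $\zeta\ge0$ satisfies $\zeta+J^4/q\le c_2$ and
$$\frac1n\sum_{x\in S,\,y\notin S}A(x,y)\le e(S)+\zeta n\qquad\text{for all }S\subseteq V. \tag{3}$$
Then $G$ is $\big(2\phi^*-c_2\alpha+C_2(\zeta+J^4/q)\big)$-close to a $\phi^*$-expander.

We prove this as follows.

- We switch a random set of edges. Lemma 3.7 computes the expected effect on a cut, and Lemma 3.8 gives concentration.
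- Lemma 3.9 shows that a $q$-spread graph has few essentially different sparse cuts. Lemma 3.10 shows that small changes to a cut are paid for by its own edges.
- A chaining argument combines these facts to control all cuts at once in Lemma 3.11.
- Lemma 3.12 removes the remaining additive error.

**The switching process.** While two distinct vertices have degree less than $d$, join them by a *virtual* edge, allowing parallel edges. Call the real and virtual edges *links*, and set one link aside if their number is odd. The resulting set $\mathcal L$ has $dn/2-d\le|\mathcal L|\le dn/2$.

To *switch* a pair of links $xy,x'y'$ is to delete them and insert either $xx',yy'$ or $xy',yx'$, chosen by a fair coin. Switches respect the degree bound and cost at most four edits each. We allow loops and parallel edges for the moment.

For every nonisolated vertex $x$, fix an edge $\ell(x)$ of $G$ at $x$. For a pair $P=\{\ell,\ell'\}$ of links put
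$$F(P)=\frac14\sum_{\ell(x)=\ell,\ \ell(y)=\ell'}A(x,y)\in[0,1].$$
Let $p\in[2\phi^*,3\phi^*]$ and $\Lambda=\phi d/512\ge1$. All estimates below are uniform in $p$. The process has three stages.

1. Choose a uniformly random partition $\mathcal P$ of $\mathcal L$ into pairs.
2. *Propose* each pair of $\mathcal P$ independently with probability $2p$. Let $n_P$ be the number of other proposed pairs that share a vertex with $P$. Put $\omega_P=\max\{0,1-n_P/\Lambda\}$ and $\bar\omega_P=\mathbb E[\omega_P\mid\mathcal P]$.
3. Switch each proposed pair independently with probability $(1-F(P))\,\omega_P/(2\bar\omega_P)$.

A pair shares a vertex with at most $4d$ pairs. So $\mathbb E[n_P\mid\mathcal P]\le8pd\le\Lambda/2$, where we use $\phi^*\le\phi/C_0$. Thus $\bar\omega_P\ge1/2$, and stage 3 is well defined.

Given $\mathcal P$, each of its pairs is switched with probability exactly $p(1-F(P))$. Moreover, a switched pair has $n_P<\Lambda$, so every vertex lies in at most $2\Lambda$ switched pairs.

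Let $Z(S)$ be the number of inserted edges leaving $S$ minus the number of deleted edges of $G$ leaving $S$. Put $Y(S)=Z(S)-\mathbb EZ(S)$. Each switch contributes between $-2$ and $2$ to $Z(S)$, so
$$|Y(S)-Y(S')|\le16\Lambda\,|S\triangle S'|. \tag{4}$$

**Lemma 3.7.** The expected number of switches is at most $pdn/4-p\alpha n/(4d)+O(1)$. For every $S$,
$$\mathbb EZ(S)\ge pd|S|\left(1-\frac{|S|}n\right)-4p\,e(S)-\zeta n-O(1).$$

*Proof.* Any given pair $P$ of links is switched with probability $p(1-F(P))/(|\mathcal L|-1)$. Since $\sum_PF(P)\ge\alpha n^2/8-O(n)$, the first claim follows.

Let $f(\ell)$ be the fraction of the two ends of $\ell$ that lie in $S$. Switching $P=\{\ell,\ell'\}$ inserts on average
$$g(P)=2f(\ell)(1-f(\ell'))+2f(\ell')(1-f(\ell))\le2$$
edges leaving $S$. We have $\sum_\ell f(\ell)=d|S|/2-O(1)$, and similarly for the complement. Hence
$$\frac p{|\mathcal L|-1}\sum_Pg(P)\ge pd|S|\left(1-\frac{|S|}n\right)-O(1).$$

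If $F(P)g(P)\ne0$, then both links of $P$ are edges of $G$. Either one of them leaves $S$, or one lies inside $S$ and the other outside. By (3),
$$\frac p{|\mathcal L|-1}\sum_PF(P)g(P)\le2p\,e(S)+\frac{pn\,(e(S)+\zeta n)}{2(|\mathcal L|-1)}\le3p\,e(S)+\zeta n.$$
Finally, the expected number of deleted edges leaving $S$ is at most $p\,e(S)$. ∎

**Lemma 3.8.** There is an absolute constant $a>0$ such that, whenever $|S\triangle S'|\le D$,
$$\Pr\big[|Y(S)-Y(S')|\ge u\big]\le6\exp\left(-\frac{a\phi^2u^2}{dD}\right).$$
The same bound with $D=n$ holds for the deviation of the number of switches from its mean.

*Proof.* Let $\Phi=Z(S)-Z(S')$, and let $\mathcal K$ be the set of at most $dD$ links with an end in $S\triangle S'$. Call a pair *relevant* if it contains a link of $\mathcal K$. Only relevant pairs contribute to $\Phi$, each by at most $4$ in absolute value. For the number of switches, take $\mathcal K=\mathcal L$ instead. We allow a deviation of $u/3$ in each stage.

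*Stage 1.* The quantity $\mathbb E[\Phi\mid\mathcal P]$ is the sum over $P\in\mathcal P$ of a fixed function bounded by $4$. It is determined by the partners of the links in $\mathcal K$. Reveal these partners one at a time. The pairings that extend two different answers correspond under a transposition, which alters two pairs. So the martingale differences are at most $16$, and Azuma's inequality applies with at most $dD$ steps.

*Stage 2.* Fix $\mathcal P$ and consider the mean of $\Phi$ given the proposals. Let $r(P)$ be the number of relevant pairs that share a vertex with $P$. Then $r(P)\le4d$ and $\sum_Pr(P)\le4d^2D$. Changing the proposal of $P$ changes the mean by at most $4\cdot\mathbf 1[P\text{ is relevant}]+4r(P)/\Lambda$. The squares of these bounds sum to at most
$$32dD\,(1+16d^2/\Lambda^2),$$
which is at most an absolute constant times $dD/\phi^2$. Now apply McDiarmid's inequality.

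*Stage 3.* Given the first two stages, $\Phi$ is a sum of at most $dD$ independent terms bounded by $4$, so Hoeffding's inequality applies. ∎

For $1\le i\le j\le J$ put
$$D_j=2^jw,\qquad b_i=\phi^2dD_i/400,\qquad\mathcal F_i=\{S\subseteq V:e(S)\le b_i\}.$$
Let $\mathcal N_{i,j}$ be a maximal subfamily of $\mathcal F_i$ that contains $\emptyset$ and whose members pairwise differ in more than $D_j$ vertices. Since $D_J=n$, we have $\mathcal N_{i,J}=\{\emptyset\}$. For $j<J$, give each member of $\mathcal N_{i,j}$ a *parent* in $\mathcal N_{i,j+1}$ that differs from it in at most $D_{j+1}$ vertices.

**Lemma 3.9.** If $G$ is $q$-spread, then $\ln|\mathcal N_{i,j}|=O(2^iw^2J^2/D_j)$.

*Proof.* The bound decreases geometrically in $j$. So it suffices to prove it for the number of members of $\mathcal N_{i,j}$ with a given parent $S_0$. Put $t=t_j$, and map each such set $S$ to $\mathbf v_S=\mathbf M^t(\mathbf 1_S-\mathbf 1_{S_0})$.

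We first show that these vectors are far apart. For two of the sets let $\mathbf f=\mathbf 1_S-\mathbf 1_{S'}$. Then $\|\mathbf f\|^2>D_j$, and (1) gives
$$\rho:=\frac{\langle\mathbf f,(\mathbf I-\mathbf M)\mathbf f\rangle}{\|\mathbf f\|^2}\le\frac{2b_i}{dD_j}=\frac{\phi^22^{i-j}}{200}.$$
Apply Jensen's inequality in the eigenbasis of $\mathbf M$. Using $t\le31j/\phi^2$ and $j2^{i-j}\le i$, we obtain
$$\|\mathbf v_S-\mathbf v_{S'}\|^2\ge D_j(1-\rho)^{2t}\ge D_je^{-4\rho t}\ge2^{-i}D_j.$$

Next let $\mathbf g$ be a standard Gaussian vector and put $\xi=\mathbf M^t\mathbf g$. The coordinate $\xi_x$ is Gaussian with standard deviation $\|\mathbf p_x^t\|$. With $z=2^{-j}\sqrt{2J}$, each of our sets satisfies
$$\langle\mathbf g,\mathbf v_S\rangle\le\sum_{x\in S\triangle S_0}|\xi_x|\le2w\sqrt{2J}+\sum_{x\in V}\max\{0,|\xi_x|-z\}.$$
A vertex with $\|\mathbf p_x^t\|\le2^{-j}$ contributes at most $e^{-J}$ to the expectation of the last sum, for a total of at most $w$. For $1\le l\le j$, at most $2^{l-1}w$ vertices have $2^{-l}<\|\mathbf p_x^t\|\le2^{1-l}$, because $t\ge t_l$. These also contribute at most $w$ in total.

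Hence $\mathbb E\max_S\langle\mathbf g,\mathbf v_S\rangle=O(wJ)$. Proposition 1.4 completes the proof. ∎

**Lemma 3.10.** If $|T|\le J$ and no vertex of $T$ is trapped, then $e(T)\ge\phi d|T|/2$.

*Proof.* We partition $T$ by the standard ball growing procedure. Choose a remaining vertex, and let $B_r$ be the ball of radius $r$ around it in the graph induced by the remaining part of $T$. Remove $B_r$ for the least $r$ with $|B_{r+1}|\le(1+\phi/4)|B_r|$, and repeat.

Since $(1+\phi/4)^r\le J$, we have $r\le R$. The center is not trapped, so $e(B_r)\ge\phi d|B_r|$. At most $\phi d|B_r|/4$ edges join $B_r$ to the remaining part of $T$. Summing over the balls gives $\phi d|T|\le e(T)+\phi d|T|/2$. ∎

**Lemma 3.11.** If $G$ is $q$-spread, then with probability at least $0.9$,
$$|Y(S)|\le e(S)/2+O(wJ^4)\qquad\text{for all }S\subseteq V.$$

*Proof.* Let $\mathcal T_i$ be the family of sets $T$ with $|T|\le D_i$ such that every component of $G[T]$ has at least $J$ vertices or contains a trapped vertex.

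To specify such a set, first choose a root in each component. The roots consist of a set of trapped vertices and at most $D_i/J$ other vertices. Then search from the roots and record which neighbors belong to $T$. This gives at most $dD_i$ answers, of which at most $D_i$ are positive. Therefore
$$|\mathcal T_i|\le2^w\,(eqJ)^{D_i/J}\,(ed)^{D_i}\le d^{2D_i}.$$
The assumption $d\ge C_0\phi^{-7}$ makes $\phi^6d/\ln d$ larger than any required absolute constant, so
$$\frac{a\phi^2(b_i/16)^2}{dD_i}\ge2D_i\ln d. \tag{5}$$
Put $u_i=K2^{i/2}wJ$ for a large constant $K$. By Lemma 3.9 and $w^2\ge n\geq D_j$,
$$\frac{a\phi^2u_i^2}{2dD_j}\ge\ln|\mathcal N_{i,j}|+10J^2. \tag{6}$$

By Lemma 3.8, (5), (6) and a union bound, the following hold simultaneously with probability at least $0.9$.

- **(a)** For all $i\le j<J$, the values of $Y$ at a member of $\mathcal N_{i,j}$ and at its parent differ by at most $u_i$.
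- **(b)** For all $i$, $S'\in\mathcal N_{i,i}$ and $T\in\mathcal T_i$, we have $|Y(S'\triangle T)-Y(S')|\le b_i/16+u_i$.
- **(c)** For all $S\subseteq V$, we have $|Y(S)|\le b_J/16$.

If $S\notin\mathcal F_J$, then (c) suffices. Otherwise take the least $i$ with $S\in\mathcal F_i$, and choose $S'\in\mathcal N_{i,i}$ with $|S\triangle S'|\le D_i$. Since $Y(\emptyset)=0$, (a) gives $|Y(S')|\le Ju_i$.

Let $T_0$ be the union of those components of $G[S\triangle S']$ that have fewer than $J$ vertices and no trapped vertex. The rest of $S\triangle S'$ belongs to $\mathcal T_i$. We have $e(T_0)\le e(S\triangle S')\le2b_i$. Applying Lemma 3.10 to each component gives $|T_0|\le4b_i/(\phi d)$. By (4) and (b),
$$|Y(S)|\le\frac{b_i}8+\frac{b_i}{16}+(J+1)u_i\le\frac{b_i}4+O(wJ^4).$$
The last step uses $(J+1)u_i=O(\sqrt{b_i\cdot wJ^4})$. If $i\ge2$, then $b_i<2e(S)$. If $i=1$, then $b_i=O(w)$. ∎

**Lemma 3.12.** Let $0\le\tau\le\phi^*n/(100d)$ and $p=2\phi^*+80\tau/(\phi^*dn)$. Suppose that a graph $G_1$ of maximum degree at most $d$ satisfies
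$$e_{G_1}(S)\ge pd|S|\left(1-\frac{|S|}n\right)-\tau\qquad\text{for all }S\subseteq V. \tag{7}$$
Then $O(\tau)$ edits turn $G_1$ into a $\phi^*$-expander.

*Proof.* Let $X$ be a largest set, possibly empty, with $|X|\le n/4$ and $e_{G_1}(X)\le\frac54\phi^*d|X|$. By (7),
$$|X|\le\frac{4\tau}{\phi^*d}\le\frac n{25d^2}.$$
Let $H=G_1-X$. Every nonempty set $T$ in $H$ with $|T|\le n/8$ has $e_H(T)>\frac54\phi^*d|T|$, since otherwise we could enlarge $X$ by $T$. In particular $H$ has no isolated vertex, so it has a matching with at least $n/(4d)$ edges. Insert $X$ into $H$ and call the result $G'$. This takes at most $3d|X|=O(\tau)$ edits in total.

Let $|S|\le n/8$. If $|S\cap X|\le|S|/5$, then Lemma 1.5 gives $e_{G'}(S)\ge e_H(S\setminus X)\ge\phi^*d|S|$. Otherwise it gives $e_{G'}(S)\ge(d-9)|S|/5\ge\phi^*d|S|$.

For $n/8<|S|\le n/2$, Lemma 1.5 and (7) give
$$e_{G'}(S)\ge e_{G_1}(S)-d|X|\ge\phi^*d|S|+\frac{5\tau}{\phi^*}-\tau-\frac{4\tau}{\phi^*}\ge\phi^*d|S|.\qquad∎$$

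*Proof of Proposition 3.6.* The process can create a loop or a parallel edge in two ways. It can pair two links with equal or adjacent ends. There are $O(n)$ such pairs, each occurring with probability $O(1/n)$. It can also pair two links sharing a vertex with two other links sharing a vertex. There are $O(n^2)$ such configurations, each occurring with probability $O(1/n^2)$. So with probability at least $0.9$, omitting $O(1)$ inserted edges gives a simple graph $G_1$.

By Lemma 3.8, with probability at least $0.9$ the number of switches is within $O(\sqrt n)=O(w)$ of its mean. Fix an outcome with these two properties that also satisfies Lemma 3.11.

We have $e_{G_1}(S)\ge e(S)+Z(S)-O(1)$ and $4p\le1/2$. Lemmas 3.7 and 3.11 therefore give (7) with $\tau=\zeta n+C_3wJ^4$, where $C_3$ does not depend on $p$. If $c_2$ is small, then $\tau$ is within the range of Lemma 3.12, and the value of $p$ required there lies in $[2\phi^*,3\phi^*]$. With this value of $p$, the total number of edits is at most
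$$pdn-\frac{p\alpha n}d+O(\tau)\le2\phi^*dn-\frac{2\phi^*\alpha n}d+O(\zeta n+wJ^4).$$
Dividing by $dn$ proves the proposition. ∎

It remains to choose $q$ and $A$.

**Lemma 3.13.** The upper bounds in Theorem 2.2 hold.

*Proof.* *Case 1.* Take $A=0$ and $\zeta=0$, and let $q$ be a power of two of order $\Delta^{-1}\log^5(1/\Delta)$. If $c$ is small, then $C_2J^4/q\le\Delta$. By Proposition 3.6, an $\epsilon$-far graph is not $q$-spread. By Lemma 3.5, **Spread-Test** is a tester with the required number of queries.

*Cases 2 and 3 with $\delta\le\log^{-5}n$.* Let $q$ be a power of two of order $\sqrt{\delta n}\log^2n$, and suppose that $G$ is $q$-spread. Put $t=t_J$ and $U=\{x:\|\mathbf p_x^t\|\le1/q\}$. Then $|U|\ge n/2$, and $U$ contains no isolated vertex. Define
$$A(x,y)=\kappa\,\langle\mathbf p_x^t,\mathbf p_y^t\rangle\,\mathbf 1_U(x)\mathbf 1_U(y),\qquad\kappa=\min\{q^2,n/t\}.$$
By Cauchy–Schwarz, $A\le1$ and
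$$\alpha=\frac\kappa{n^2}\|\mathbf M^t\mathbf 1_U\|^2\ge\frac\kappa{4n}=\Omega(\delta\log^4n).$$
Since $\mathbf I-\mathbf M^{2t}\preceq2t(\mathbf I-\mathbf M)$, equation (1) gives
$$\frac1n\sum_{x\in S,\,y\notin S}A(x,y)\le\frac\kappa n\langle\mathbf 1_S,(\mathbf I-\mathbf M^{2t})\mathbf 1_S\rangle\le\frac{\kappa t}{dn}\,e(S)\le e(S).$$
Thus (3) holds with $\zeta=0$. Also $J^4/q=O(\delta\log^2n)$, because $\delta^3n\ge1$. By Proposition 3.6, $G$ is $(2\phi^*-\delta)$-close to a $\phi^*$-expander. So **Spread-Test** is again a tester, and it makes $\sqrt{\delta n}\operatorname{polylog}n$ queries.

*Case 3 with $\delta>\log^{-5}n$.* Put
$$\beta=\frac{c_2}{8k^2C_2},\qquad\kappa=\frac{16k^2\delta}{c_2},\qquad\psi=\frac{k\kappa}\beta.$$
If $c$ is small, then $\kappa\le1$ and $\psi\le\phi^2/480$. Run **Spread-Test** with $q$ of order $n^{1/3}$, run the algorithm of Theorem 1.3, and accept if both accept. Clusterable graphs are accepted with probability at least $0.8$. The number of queries is $n^{1/2+O(\delta)}\operatorname{polylog}n$, which is within the claimed bound because $1/\delta<\log^5n$.

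Suppose that $G$ is $q$-spread and does not have $k+1$ sets as in Theorem 1.3. We show that $G$ is not $\epsilon$-far. Start with the partition $\{V\}$. While a largest part can be split into two sets of size at least $\beta n$ with at most $\kappa n$ edges between them, split it. After $k$ splits, every part would have at most $k\kappa n=\psi\beta n$ outgoing edges, contrary to our assumption. So the procedure stops earlier, at a part $U$ with $|U|\ge n/k$.

Let $A(x,y)=\kappa$ if $x$ and $y$ are nonisolated vertices of $U$, and let $A(x,y)=0$ otherwise. Isolated vertices are trapped, so there are at most $w$ of them, and $\alpha\ge\kappa/(4k^2)$.

The left side of (3) is at most $\kappa\min\{|S\cap U|,|U\setminus S|\}$. If this minimum is at least $\beta n$, then $e(S)>\kappa n$. Hence (3) holds with $\zeta=\kappa\beta$. By Proposition 3.6, the distance of $G$ from a $\phi^*$-expander is at most
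$$2\phi^*-\frac{c_2\kappa}{8k^2}+O(n^{-1/3}\log^4n)\le2\phi^*-\delta=\epsilon.\qquad∎$$

Theorem 2.2 follows from Lemmas 3.4 and 3.13.
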